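# An exponential gap between two scaling matrices in affine scaling inexact dogleg methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine scaling inexact dogleg method of Bellavia, Macconi and Pieraccini is studied on an explicit system of $n$ quadratic equations in a cube, with $n$ even. The merit function has three stationary points: two regular solutions and an interior saddle point with Hessian eigenvalues $\pm1$. The starting point is drawn uniformly from a sufficiently small cube centred at the saddle point. With the Coleman–Li scaling, the method reaches a solution with probability $e^{-\Theta(n)}$. Even if small uniform random perturbations, of adaptively chosen size, may be added after every iteration, $e^{\Omega(n)}$ iterations are needed to get below the residual of the saddle point. When the entries of the scaling matrix are truncated at 1, the unperturbed method solves the same problem from the same starting distribution in $O(\log(n/\varepsilon))$ iterations, with probability at least $2/3$ for large $n$. Here the parameters and the side of the starting cube are fixed, and norms are root mean squares. The results cover spherical and elliptical trust-regions, forcing terms bounded away from one and step-back factors bounded away from zero.

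**Key words:** bound-constrained equations, affine scaling, dogleg methods, saddle points, random perturbations, lower bounds.

## 1 Introduction

We consider the bound-constrained nonlinear system

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n:\ l\le x\le u\},\tag{1}$$

where $F$ is a smooth mapping into $\mathbb R^n$ and $n$ is large.

Bellavia, Macconi and Pieraccini [1] proposed for (1) the affine scaling inexact dogleg (AS_ID) method, which extends the unconstrained method of Pawlowski et al. [14]. Its step minimizes the linearized residual on the whole line through a scaled Cauchy step and a projected inexact Newton step. The theory in [1] treats a class of diagonal scaling matrices at once, and its global conclusion is that limit points are stationary for $f=\frac12\|F\|^2$. The effect of the choice of scaling is left open there. It was later examined numerically in [2].

Suppose that every local minimizer of $f$ in $\Omega$ solves (1), and that all other stationary points are well-conditioned interior saddle points. One would then expect some randomization to turn stationarity into a guarantee of finding a solution. Indeed, gradient descent avoids strict saddle points from almost every starting point, with a small fixed step [9] or a suitable line search [12]. Noise prevents convergence to them [15], and small perturbations give an escape time that is polylogarithmic in $n$ [7]. A randomized trust-region method with an escape guarantee is given in [4].

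We prove that no such improvement is possible for AS_ID with the Coleman–Li scaling [3], which is the version implemented in [1]. On our problem the method starts at a random point of a small cube around the saddle point. It may be restarted in that cube, or perturbed by small uniform noise, as often as desired. The probability that $q$ random draws bring the residual below its value at the saddle point is at most $5qe^{-c_0n}$ (Theorem 4.1). On the other hand, if the entries of the scaling are truncated at 1, as in [16], then for large $n$ a single start succeeds with probability at least $2/3$, in a number of iterations logarithmic in $n$ for fixed parameters (Theorem 4.2). Thus two scalings admitted by [1] can differ exponentially in cost.

The closest negative results we know are the following. Du et al. [5] make gradient descent spend exponential time along a chain of saddle points, and perturbations remove that delay. Nouiehed, Lee and Razaviyayn [13] show that projected gradient descent can converge with positive probability to a strict saddle point on the boundary, and they conjecture that perturbations do not help. Li and Hu [10] give a counterexample with bounded noise for the subgradient method in nonsmooth optimization. In our example $f$ is a quartic polynomial with derivative bounds on $\Omega$ independent of $n$. It has a single saddle point, far from the boundary, and the delay persists under repeated noise.

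The mechanism is simple. The Coleman–Li matrix depends on the signs of the components of the gradient, and it lengthens those that point to the farther bound. In high dimension this gives the Cauchy step a systematic drift towards the centre of the box. Meanwhile the long Newton step is projected essentially onto a vertex. The minimization along the line cancels the drift by moving *away* from that vertex, and this returns the iterate towards the hyperplane on which the Jacobian is singular. The motion resembles a sliding mode of a discontinuous differential equation [6].

Section 2 recalls the method and Section 3 introduces the problem. The lower and upper bounds are proved in Section 4, and Section 5 discusses their scope.

### 1.1 Notation

All norms are normalized. We set $\langle x,y\rangle=x^Ty/n$, $\|x\|=\langle x,x\rangle^{1/2}$ and $\|x\|_1=\frac1n\sum_i|x_i|$, so that

$$\|x\|_1\le\|x\|\le\|x\|_\infty,\qquad \|x\|^2\le\|x\|_\infty\|x\|_1 .$$

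The only effect on the method is that the trust-region radii of [1] are divided by $\sqrt n$. Gradients refer to $\langle\cdot,\cdot\rangle$, so the gradient of $f=\frac12\|F\|^2$ is $g=F'^TF$. The vectors $|x|$ and $x\circ y$ are the componentwise absolute value and product.

## 2 The method

For $x\in\operatorname{int}(\Omega)$ and finite bounds, the Coleman–Li scaling has diagonal entries

$$d_i^{CL}(x)=\begin{cases}u_i-x_i&\text{if }g_i<0,\\ x_i-l_i&\text{if }g_i>0,\\ \min\{x_i-l_i,\,u_i-x_i\}&\text{if }g_i=0.\end{cases}\tag{2}$$

**Assumption 1:** The scaling matrix is $D=\operatorname{diag}(\varphi(d_i^{CL}))$, where $\varphi:(0,\infty)\to(0,\infty)$ is locally Lipschitz.

The choice $\varphi(t)=t$ gives the Coleman–Li scaling. We call $\varphi(t)=\min\{1,t\}$ the *truncated scaling*.

At an iterate $x$, the model is $m(p)=\|F+F'p\|$ and the trust-region is $\|Gp\|\le\Delta$, with $G=I$ or $G=D^{-1/2}$. An inexact Newton step is any vector $p^{IN}$ such that

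$$\|F+F'p^{IN}\|\le\eta\|F\|.\tag{3}$$

Its projected version is $\bar p=\alpha\,(P(x+p^{IN})-x)$, where $P$ is the projection onto $\Omega$.

Let $d=-Dg$. The *unconstrained Cauchy step* is $\tau d$, where

$$\tau=-\langle g,d\rangle/\|F'd\|^2.\tag{4}$$

The Cauchy step $p_c$ equals $\min\{\tau,\Delta/\|Gd\|\}\,d$ if this step is strictly feasible. Otherwise it equals $\theta\lambda d$, where $\lambda$ is the stepsize to the boundary along $d$.

The trial step lies on the line $p(\gamma)=p_c+\gamma(\bar p-p_c)$, $\gamma\in\mathbb R$. Let $\hat\gamma$ minimize $m(p(\gamma))$, with $\hat\gamma=0$ if this function is constant. Then $\gamma$ is the point nearest to $\hat\gamma$ in the interval

$$\{\gamma:\ \|Gp(\gamma)\|\le\Delta,\quad x+p(\gamma/\theta)\in\Omega\}.\tag{5}$$

This is the Step Selection procedure of [1]. For $\hat\gamma<0$ we take a maximum, as in the text of [1]; the minimum in the displayed procedure is a misprint. Since (5) contains 0, the trial step $p$ satisfies $m(p)\le m(p_c)$. It is accepted if

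$$\|F(x)\|-\|F(x+p)\|\ge\beta\,(\|F(x)\|-m(p)).\tag{6}$$

Otherwise $\Delta$ is replaced by $\delta\Delta$ and a new trial step is formed. A run stops if it reaches a solution or if (3) cannot be satisfied.

**Assumption 2:** The parameters $\beta,\delta,\theta\in(0,1)$ are fixed. At every iteration $0\le\eta\le\bar\eta<1$ and $0<\underline\alpha\le\alpha<1$, and the initial radius is at least $\Delta_{min}\in(0,1]$.

Both assumptions hold throughout. Within these limits $\eta$, $\alpha$, $p^{IN}$ and the initial radius may be chosen by any measurable rule depending on the past. In particular, exact Newton steps are allowed.

We randomize the method as follows. A *draw* chooses an amplitude $\rho'\in(0,\rho]$, by any measurable rule depending on the past, and then samples a vector uniformly from $[-\rho',\rho']^n$.

> **RANDOMIZED AS_ID METHOD**
>
> Input: the maximal amplitude $\rho>0$. Let $x_0$ be a draw.
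>
> For $k=0,1,\dots$
>
> 1. Perform one AS_ID iteration from $x_k$, obtaining $x_k^+$.
> 2. Choose one of the following:
>    - 2.1 (continue) $x_{k+1}=x_k^+$;
>    - 2.2 (perturb) $x_{k+1}=x_k^++v$, where $v$ is a new draw;
>    - 2.3 (restart) $x_{k+1}=v$, where $v$ is a new draw.

A stopped run may also be restarted. The treatment of infeasible perturbed points is irrelevant, because none occurs on the events considered below.

## 3 The problem

Let $n\ge4$ be even. Put $e=(1,\dots,1)^T$ and $h=(1,\dots,1,-1,\dots,-1)^T$, with $n/2$ entries of each sign. These two vectors are orthonormal. We write

$$x=\xi h+\zeta e+s,\qquad \xi=\langle x,h\rangle,\quad \zeta=\langle x,e\rangle,\quad s=\Pi x,$$

and we set $y=\xi h+s$. The orthogonal projector $\Pi$ subtracts from each half of a vector its mean. Hence it has norm at most 2 for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

Given $\omega\in(0,1)$, let

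$$\nu=1-\omega,\qquad K=60/\nu,\qquad L=540/\nu^2,$$

$$Mx=K\xi h+Ls,\qquad Q(x)=(K^2-1)\xi^2+(L^2-1)\|s\|^2+\zeta^2,\qquad \psi=\tfrac12-Q .$$

Problem $\mathcal P(n,\omega)$ is (1) with

$$F(x)=Mx+\psi(x)\,e,\qquad \Omega=h+[-4,4]^n=[-3,5]^{n/2}\times[-5,3]^{n/2}.\tag{7}$$

For the Coleman–Li scaling we shall use $\omega=1/4$, that is, $K=80$ and $L=960$. Geometrically, (7) asks for the intersection of a line with an ellipsoid.

Direct computation gives

$$F'(x)p=Mp-\langle\nabla Q(x),p\rangle e,\qquad F(x+p)=F(x)+F'(x)p-Q(p)e,\tag{8}$$

$$f(x)=\tfrac18+\tfrac12\left(\|y\|^2-\zeta^2\right)+\tfrac12Q^2,\tag{9}$$

$$g=A\xi h+Bs-2\psi\zeta e,\qquad A=1+2(K^2-1)Q,\quad B=1+2(L^2-1)Q.\tag{10}$$

Note that $1\le A\le B$, and that $F'(x)$ is singular exactly when $\zeta=0$.

**Proposition 3.1** *The stationary points of $f$ in $\Omega$ are $0$ and $\pm e/\sqrt2$. The points $\pm e/\sqrt2$ solve (1), and the singular values of $F'$ there are $K$, $L$ and $\sqrt2$. At the origin $\|F\|=1/2$, and the Hessian of $f$ has one eigenvalue $-1$ and $n-1$ eigenvalues $1$.*

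*Proof.* Let $x$ be stationary, so that $\langle g,z-x\rangle\ge0$ for all $z\in\Omega$. If $\psi<0$, then $x\ne0$ and $\langle g,x\rangle=A\xi^2+B\|s\|^2-2\psi\zeta^2>0$, which is impossible because $0\in\Omega$. Hence $\psi\ge0$ and $\zeta^2\le1/2$. The choice $z=\zeta e$ now gives $y=0$. So $x$ is interior, and $g=-(1-2\zeta^2)\zeta e$ must vanish. The other claims follow from (7)–(10). $\square$

## 4 Convergence analysis

In Section 4.1 we compute one iteration near the origin. Section 4.2 exhibits a cone that is preserved by the iteration and, with high probability, by the noise. The lower bound follows in Section 4.3, and the truncated scaling is treated in Section 4.4.

The positive constants $c,C,r_0,\rho_*$, and those implicit in $O(\cdot)$, depend only on $\omega,\varphi,\beta,\delta,\theta,\bar\eta,\underline\alpha$. They never depend on $n$, $\rho$ or $\Delta_{min}$. We write $r=\|x\|_\infty$. The threshold $r_0\le1$ will be decreased finitely many times.

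### 4.1 One iteration near the saddle point

We first show that the projected Newton point is close to one of the vertices $u=h+4e$ and $l=h-4e$.

**Lemma 4.1** *Let $r\le r_0$ and let $p^{IN}$ satisfy (3). Then $\zeta\ne0$ and, with $\sigma=\operatorname{sign}\zeta$,*

$$\|P(x+p^{IN})-(h+4\sigma e)\|\le C|\zeta|.$$

*Proof.* Put $\pi=\langle p^{IN},e\rangle$ and write $x+p^{IN}=(\zeta+\pi)e+z$, where $z\perp e$. By (8), the linear residual is the orthogonal sum

$$Mz+\left(\psi-\langle\nabla Q,p^{IN}\rangle\right)e,$$

and its norm is at most $\bar\eta/2+O(r^2)$. The first term gives $\|z\|\le1$. Therefore $\langle\nabla Q,p^{IN}\rangle=2\zeta\pi+O(r)$, and the second term gives $2\zeta\pi\ge(1-\bar\eta)/4$. Thus $\zeta\neq0$ and $\sigma\pi\ge c/|\zeta|$.

The $i$-th component of $x+p^{IN}$ is projected onto $h_i+4\sigma$ unless $|z_i|>\sigma\pi-5\ge c/(2|\zeta|)$. Since $\|z\|\le1$, the fraction of exceptional indices is $O(\zeta^2)$. Each of them has an error of at most 8. $\square$

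**Lemma 4.2** *Let $r\le r_0\Delta_{min}$, $\zeta\ne0$ and $\sigma=\operatorname{sign}\zeta$. Assume that $\|\tau d\|\le\|x\|$ and $\|\tau d\|_\infty\le r$. Then $p_c=\tau d$, $\gamma=\hat\gamma$, and the first trial step is accepted. Moreover, set*

$$a=\langle p_c,h\rangle,\qquad b=\langle p_c,e\rangle,\qquad \hat g=g+F'^TF'p_c,$$

$$E=|\langle\hat g,x\rangle|+\|x\|\,(|\xi|+|\zeta|+|a|),\qquad t=\alpha\hat\gamma .$$

*Then $\|\hat g\|=O(\|x\|)$, $E=O(\|x\|^2)$, and*

$$t=-a-K^{-2}(\xi-4|\zeta|)+O(E),\tag{11}$$

$$\xi^+=\xi-K^{-2}(\xi-4|\zeta|)+O(E),\tag{12}$$

$$\sigma\zeta^+=|\zeta|+\sigma b-4a-4K^{-2}(\xi-4|\zeta|)+O(E),\tag{13}$$

$$\|s^+-s-\Pi p_c\|=O(E),\qquad\|s^+-s-\Pi p_c\|_\infty=O(|t|).\tag{14}$$

*Proof.* For $r\le1$ all the numbers $d_i^{CL}$ lie in $[2,6]$, so $\|G\|\le C$. Hence, for small $r_0$, the step $\tau d$ is strictly feasible and lies in the trust-region. It follows that $p_c=\tau d$ and, by (4), $\langle\hat g,p_c\rangle=0$.

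By (8) we have $\hat g=g+M^2p_c+\langle\nabla Q,p_c\rangle\nabla Q$. So $\|\hat g\|=O(\|x\|)$, $E=O(\|x\|^2)$, and

$$\langle\hat g,h\rangle=\xi+K^2a+O(\|x\|^2|\xi|),\qquad\langle\hat g,e\rangle=-\zeta+O(\|x\|^2|\zeta|).$$

Let $w=(\bar p-p_c)/\alpha=P(x+p^{IN})-x-p_c/\alpha$. Then $\|w\|_\infty\le C$, and Lemma 4.1 gives

$$\|w-h-4\sigma e\|=O(\|x\|),\qquad\|F'w\|^2=K^2+O(\|x\|).\tag{15}$$

The same lemma and $\langle\hat g,p_c\rangle=0$ also give

$$\langle\hat g,w\rangle=\langle\hat g,h+4\sigma e\rangle-\langle\hat g,x\rangle+O(\|x\||\zeta|)=\xi+K^2a-4|\zeta|+O(E).$$

Since $t=-\langle\hat g,w\rangle/\|F'w\|^2$, we obtain (11). In particular $t=O(\|x\|)$ and $|t|\,\|x\|=O(E)$.

Both $p=p(\hat\gamma)=p_c+tw$ and $p(\hat\gamma/\theta)$ have maximum norm $O(r)$. Thus $\hat\gamma$ belongs to (5) when $r_0$ is small. The component of $F+F'p$ along $e$ is $\frac12+O(r^2)$, while $0\le Q(p)=O(r^2)$. By (8), $\|F(x+p)\|\le m(p)$, so (6) holds.

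Finally, $x^+=x+p_c+tw$. Taking components and using (11) and (15) gives (12)–(14). $\square$

### 4.2 Lower bound: technical results

In this subsection the problem is matched to the scaling.

**Assumption 3:** $\varphi(3)<\varphi(5)$ and $\omega=\dfrac{\varphi(5)-\varphi(3)}{\varphi(5)+\varphi(3)}$.

For the Coleman–Li scaling this means $\omega=1/4$. We put

$$\kappa=\frac{\omega\nu^2}{1000},\qquad\tau_0=\frac1{2L^2}=\frac{\nu^2}{162K^2},$$

and we define the cones

$$\mathcal C(\kappa')=\{x:\ s\ne0,\quad|\xi|\le\kappa'\|s\|_1,\quad|\zeta|\le\kappa'\|s\|_1/8\}.$$

By (9), $\|F\|>1/2$ on $\mathcal C(\kappa)$. The next lemma shows that one iteration maps this cone into a narrower one.

**Lemma 4.3** *Let Assumption 3 hold. There are constants $\mu\in(0,1)$ and $C_1>0$, independent of $n$ and $\Delta_{min}$, with the following property. Put $V(x)=\|s\|_\infty+C_1\|s\|$. If $x\in\mathcal C(\kappa)$, $\zeta\ne0$ and $r\le r_0\Delta_{min}$, then*

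$$x^+\in\mathcal C((1-\tau_0)\kappa),\qquad V(x^+)\le(1-\mu)V(x),$$

*and the accepted step has $\gamma<0$.*

*Proof.* Let $N=\|s\|_1$.

*The scaled gradient.* Multiplying $D$ by a positive scalar does not change $\tau d$. So in computing this vector we may suppose that $\varphi(3)+\varphi(5)=2$. If $g_i\ne0$, then $d_i^{CL}=4-(h_i-x_i)\operatorname{sign}g_i$, and therefore

$$D_{ii}=1-\omega h_i\operatorname{sign}g_i+O(r).$$

By (10), $|g_i-s_i|\le O(r^2)|s_i|+(\frac98+O(r^2))\kappa N$. Consequently, for small $r_0$,

$$d=-s+\omega\,h\circ|s|+z,\qquad|z_i|\le3\kappa N+\kappa|s_i|.\tag{16}$$

In each of our three norms, $z$ is at most $4\kappa$ times as large as $s$. Since $4\kappa\le\min\{\omega,\nu\}/10$, the vector $d$ is at most twice as large as $s$ in each norm. Also $\|\Pi d\|\ge0.9\,\nu\|s\|$ and $\|g\|\le1.1\|s\|$.

*The Cauchy step.* We have

$$\frac{\|d\|^2}{1+\omega+O(r)}\le-\langle g,d\rangle\le2.2\|s\|^2,\qquad L^2\|\Pi d\|^2\le\|F'd\|^2\le(L^2+O(r^2))\|d\|^2 .$$

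Hence

$$\tau_0\le\tau\le\frac3{\nu^2L^2}=\frac1{27K^2}.\tag{17}$$

Lemma 4.2 therefore applies, with $E=O(\|x\|_\infty\|x\|_1)=O(rN)$. Since $s$ is orthogonal to $h$ and $e$, and $\langle h\circ|s|,h\rangle=N$, formula (16) gives

$$0.9\,\tau\omega N\le a\le1.1\,\tau\omega N,\qquad|b|\le1.1\,\tau\omega N.\tag{18}$$

The positive number $a$ is the drift described in the Introduction.

*The component $\zeta$.* In the cone,

$$4K^{-2}\bigl|\xi-4|\zeta|\bigr|\le6\kappa N/K^2\le\tau_0\omega N.\tag{19}$$

By (11), (18) and (19) we have $t<0$, that is, $\gamma<0$. By (13), (18) and (19), for small $r_0$,

$$\tau\omega N\le|\zeta|-\sigma\zeta^+\le7\tau\omega N .$$

The left inequality gives $\sigma\zeta^+\le(1-6\tau)\kappa N/8$, because $\kappa\le\omega$. The right inequality and (17) give

$$-\sigma\zeta^+\le\frac{7\omega\nu^2}{97200}N\le(1-6\tau)\frac{\kappa N}8 .$$

Thus $|\zeta^+|\le(1-6\tau)\kappa N/8$.

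*The component $\xi$.* By (12) and $6\tau\le2/(9K^2)$,

$$|\xi^+|\le\left(1-\frac1{2K^2}\right)\kappa N+O(rN)\le(1-6\tau)\kappa N .$$

*The component $s$.* By (14) and $\|\Pi d\|_1\le4N$, we have $\|s^+\|_1\ge(1-5\tau)N$. Since $1-6\tau\le(1-\tau_0)(1-5\tau)$, the last three bounds prove that $x^+\in\mathcal C((1-\tau_0)\kappa)$.

It remains to bound $V$. By (16), $s+\tau d$ is at most $1-0.9\,\tau\nu$ times as large as $s$ in each norm. Moreover,

$$s+\Pi p_c=\Pi(s+\tau d)=s+\tau d-ah-be .$$

With $\mu=\tau_0\nu/4$, relation (14) now yields

$$\|s^+\|\le(1-2\mu)\|s\|,\qquad\|s^+\|_\infty\le(1-2\mu)\|s\|_\infty+C\|s\| .$$

The choice $C_1=C/\mu$ completes the proof. $\square$

Next we show that noise almost never crosses the gap between the two cones, however large it is compared with the iterate. We use the bounded differences inequality [11]: if $Z$ is a function of $n$ independent random variables, and changing any one of them changes $Z$ by at most $b_0$, then each of the events $Z-\mathbb EZ\ge t_0$ and $Z-\mathbb EZ\le-t_0$ has probability at most $\exp(-2t_0^2/(nb_0^2))$.

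**Lemma 4.4** *There is $c_0>0$, depending only on $\omega$, such that the following holds. If $x\in\mathcal C((1-\tau_0)\kappa)\cup\{0\}$, $\rho'>0$, and $v$ is uniform in $[-\rho',\rho']^n$, then $x+v\in\mathcal C(\kappa)$ with probability at least $1-5e^{-c_0n}$.*

*Proof.* Let $Z=\|s+\Pi v\|_1$ and $\bar Z=\mathbb EZ$. Jensen's inequality gives $\bar Z\ge\|s\|_1$. The symmetry of $v$ and the triangle inequality give

$$\bar Z\ge\mathbb E\|\Pi v\|_1\ge\frac{\mathbb E\|\Pi v\|^2}{2\rho'}=\frac{(n-2)\rho'}{6n}\ge\frac{\rho'}{12}.$$

Changing one component of $v$ changes each of $Z$, $\langle v,h\rangle$ and $\langle v,e\rangle$ by at most $4\rho'/n$. Put $t_0=\kappa\tau_0\bar Z/16$ and $c_0=(\kappa\tau_0/192)^2/8$. Outside an event of probability at most $5e^{-c_0n}$,

$$Z\ge\bar Z-t_0\ge(1-\tau_0/2)\bar Z>0,\qquad|\langle v,h\rangle|\le t_0,\qquad|\langle v,e\rangle|\le t_0 .$$

In that case

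$$|\langle x+v,e\rangle|\le\frac\kappa8(1-\tau_0)\bar Z+t_0=\frac\kappa8\left(1-\frac{\tau_0}2\right)\bar Z\le\frac\kappa8Z,$$

and likewise $|\langle x+v,h\rangle|\le\kappa(1-\tau_0)\bar Z+t_0\le\kappa Z$. $\square$

### 4.3 Lower bound: main result

**Theorem 4.1** *Let Assumptions 1–3 hold. Apply the randomized AS_ID method to $\mathcal P(n,\omega)$ with $0<\rho\le\rho_*\Delta_{min}$, where $\rho_*>0$ is a sufficiently small constant independent of $n$. For every integer $q\ge1$, with probability at least $1-5qe^{-c_0n}$, every point $x_k$ or $x_k^+$ generated before the $(q+1)$-th draw satisfies*

$$\|F(x)\|>\|F(0)\|=\tfrac12,\qquad\|x\|_\infty\le1 .$$

*In particular, reaching $\|F\|\le1/2$ with probability at least $1/2$ requires a budget of at least $e^{c_0n}/10$ draws, and hence at least as many iterates.*

*If $x_0$ is the only draw, then with probability at least $1-5e^{-c_0n}$ the run either converges to the saddle point or stops at a point where $F'$ is singular.*

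*Proof.* Call a draw *bad* if it is added to a point of $\mathcal C((1-\tau_0)\kappa)\cup\{0\}$ and the sum lies outside $\mathcal C(\kappa)$. Here the initial draw and the restarts are regarded as added to 0. By Lemma 4.4, applied conditionally on the past, the probability that one of the first $q$ draws is bad is at most $5qe^{-c_0n}$. Suppose that none of them is bad.

The function $V$ is a seminorm, and every draw satisfies $V(v)\le(2+C_1)\rho$. Put $V_*=(2+C_1)\rho/\mu$, and choose $\rho_*$ so that $2V_*\le r_0\Delta_{min}$. We claim that, before the $(q+1)$-th draw,

$$x_k\in\mathcal C(\kappa),\qquad V(x_k)\le V_* .\tag{20}$$

This holds at the start and after each restart. If it holds for $x_k$, then $\|x_k\|_\infty\le2V(x_k)\le r_0\Delta_{min}$. When $\zeta_k=0$, the run stops by Lemma 4.1. Otherwise Lemma 4.3 gives

$$x_k^+\in\mathcal C((1-\tau_0)\kappa),\qquad V(x_k^+)\le(1-\mu)V_* .$$

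So (20) holds for $x_{k+1}$ after either Step 2.1 or Step 2.2, and the claim follows by induction.

All these points lie in $\mathcal C(\kappa)$, where $\|F\|>1/2$, and their maximum norm is at most $2V_*\le1$. If there is no further draw and the run does not stop, then $\|x_k\|_\infty\le2(1-\mu)^kV_*\to0$. $\square$

The bound is not caused by breakdowns. If every iterate is perturbed, the event $\zeta_k=0$ has probability zero, and on the event considered in the proof every first trial step is accepted.

After a change of units, the theorem applies to every scaling in Assumption 1 that vanishes at the bound.

**Corollary 4.1** *Let Assumptions 1 and 2 hold, and let $\varphi(t)\to0$ as $t\to0$. Then there are $\chi>0$ and $\omega\in(0,1)$, depending only on $\varphi$, such that the conclusions of Theorem 4.1 hold for the problem $F(x/\chi)=0$, $x\in\chi\Omega$, with $\|x\|_\infty\le\chi$ in place of $\|x\|_\infty\le1$.*

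*Proof.* There is $\chi$ with $\varphi(3\chi)<\varphi(5\chi)$. Otherwise the positive sequence $\varphi((3/5)^j)$ would be nondecreasing, although it tends to zero. In the variable $x/\chi$, the method is AS_ID with scaling function $t\mapsto\varphi(\chi t)$, and with radii and amplitudes divided by $\chi$. Choose $\omega$ by Assumption 3 for this function, apply Theorem 4.1, and adjust $\rho_*$. $\square$

### 4.4 Fast convergence with the truncated scaling

From now on $\omega=1/4$. We first show that the problem is easy, for both scalings, once $f$ is below $f(0)=1/8$. The proof uses the standard Cauchy decrease argument, as in [1, Section 3.1].

**Lemma 4.5** *Use the Coleman–Li or the truncated scaling. If $x\in\operatorname{int}(\Omega)$ and $0<f(x)<1/8$, then the iteration is well defined and*

$$f(x)-f(x^+)\ge c\,\Delta_{min}\min\{f(x),\,\tfrac18-f(x)\}.$$

*Proof.* By (9), $\zeta^2/2\ge\frac18-f>0$, so $F'$ is nonsingular. From $\|F\|<1/2$ we get $K|\xi|<1/2$ and $|\psi|<1/2$, and then $|\zeta|<1$.

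If $x_i\le-2$, then $s_i\le-0.9$. Since $B\ge A$ and $B\ge1+4\zeta^2\ge4|\zeta|$, formula (10) gives $g_i\le B(-0.9+0.1+0.25)<0$. Symmetrically, $x_i\ge2$ implies $g_i>0$. Hence $1\le D_{ii}\le8$ whenever $g_i\ne0$.

Since $D_{ii}\le d_i^{CL}$, we also have $\lambda\ge1/\|g\|_\infty\ge c$. As $\|F'\|\le C$, it follows that $p_c=\tau'd$ with $c\min\{1,\Delta/\|g\|\}\le\tau'\le\tau$. Every trial step $p$ therefore satisfies

$$\|F\|\,(\|F\|-m(p))\ge f-\tfrac12m(p)^2\ge\tfrac12\tau'\langle g,Dg\rangle\ge c\|g\|\min\{\|g\|,\Delta\}.\tag{21}$$

By (8) and $\|G^{-1}\|^2\le8$, we have $\|F(x+p)\|\le m(p)+8L^2\Delta^2$. Thus (6) holds whenever $\Delta\le c\|g\|$ for a suitable $c$. Since $\|g\|\le C$, the accepted radius is at least $c\Delta_{min}\|g\|$. Then (6) and (21) give

$$f(x)-f(x^+)\ge\tfrac12\beta\|F\|\,(\|F\|-m(p))\ge c\Delta_{min}\|g\|^2 .$$

It remains to bound $\|g\|^2\ge\|y\|^2+4\psi^2\zeta^2$ from below. If $\psi\ge1/4$, then $\|g\|^2\ge\zeta^2/4\ge(\frac18-f)/2$. If $\zeta^2\ge1/8$, then $\|g\|^2\ge\|y\|^2+\psi^2/2\ge2f/L^2$. In the remaining case $L^2\|y\|^2\ge Q-\zeta^2>1/8$, so $\|g\|^2\ge f/L^2$. $\square$

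**Theorem 4.2** *Let Assumption 2 hold. Apply AS_ID with the truncated scaling, without perturbations or restarts, to $\mathcal P(n,1/4)$. Let $x_0$ be uniform in $[-\rho,\rho]^n$, where $0<\rho\le\rho_*\Delta_{min}$ and $\rho_*$ is sufficiently small. If $n$ exceeds an absolute constant, then with probability at least $2/3$, for every $\varepsilon\in(0,1/2)$, a point with $\|F\|\le\varepsilon$ is found within*

$$C\,\Delta_{min}^{-1}\log\frac n{\rho\,\varepsilon}$$

*iterations.*

*Proof.* By the central limit theorem, $\sqrt{3n}\,(\xi_0,\zeta_0)/\rho$ converges in law to a pair $(Z_1,Z_2)$ of independent standard normal variables. We have $\Pr(|Z_1|\le2|Z_2|)>0.70$ and $\Pr(|Z_2|<\sqrt3/100)<0.02$. So for large $n$, with probability at least $2/3$,

$$|\xi_0|\le2|\zeta_0|,\qquad|\zeta_0|\ge\frac\rho{100\sqrt n}.\tag{22}$$

We work on this event.

Consider a point $x$ such that

$$r\le r_0\Delta_{min},\qquad|\xi|\le2|\zeta|,\qquad0<|\zeta|\le\tfrac54\|y\|.\tag{23}$$

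Here $D=I$. By (8) and (10), $\tau=(1+O(r^2))\hat\tau$, where

$$0<\hat\tau=\frac{\|x\|^2}{K^2\xi^2+L^2\|s\|^2}\le\frac1{K^2}\left(1+\frac{\zeta^2}{\|y\|^2}\right)\le\frac3{K^2}.\tag{24}$$

Hence Lemma 4.2 applies. We have $\langle\hat g,g\rangle=0$ and

$$Bx-g=(B-A)\xi h+(B+2\psi)\zeta e,$$

so $\langle\hat g,x\rangle=O(r|\zeta|)$. Also

$$a=-\hat\tau\xi+O(r|\zeta|),\qquad\sigma b\ge0,\qquad s+\Pi p_c=(1-\tau B)s,\quad0<\tau B<1 .$$

It follows that $E=O(r|\zeta|)$ and $t=O(|\zeta|)$.

Next, $|(K^2\hat\tau-1)\xi|\le2|\zeta|$. This is immediate if $K^2\hat\tau\le1$. Otherwise (24) bounds the left side by $\zeta^2/\|y\|\le\frac54|\zeta|$. Now (13) gives

$$\sigma\zeta^+\ge|\zeta|+\frac{16|\zeta|+4(K^2\hat\tau-1)\xi}{K^2}-O(r|\zeta|)\ge\left(1+\frac7{K^2}\right)|\zeta|.\tag{25}$$

With $Y=|\xi|+\|s\|$, relations (12), (14) and (25) give

$$|\xi^+|\le2|\zeta^+|,\qquad Y^+\le Y+\frac{5|\zeta|}{K^2},\qquad\|s^+\|_\infty\le\|s\|_\infty+C|\zeta|.\tag{26}$$

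Let $k_1\le\infty$ be the first index with $|\zeta_k|>\frac54\|y_k\|$. We show by induction that (23) holds for $k<k_1$. Suppose that it holds for the indices before $k$. By (22), (25) and (26), we have $\zeta_k\ne0$, $|\xi_k|\le2|\zeta_k|$, and

$$\|y_k\|\le Y_k\le2\rho+\tfrac57|\zeta_k| .$$

Since $|\zeta_k|\le\frac54\|y_k\|$, this forces $|\zeta_k|\le24\rho$. The geometric growth in (25) gives $\sum_{j\le k}|\zeta_j|\le C\rho$. By (26), $\|x_k\|_\infty\le C\rho$, which is at most $r_0\Delta_{min}$ for small $\rho_*$. This completes the induction.

From (22), (25) and $|\zeta_k|\le24\rho$ for $k<k_1$, we obtain $k_1\le C\log n$. At $x_{k_1}$ we have $|\zeta_0|\le|\zeta|\le C\rho$ and $\|y\|<\frac45|\zeta|$. By (9), for small $\rho_*$,

$$\tfrac18-f(x_{k_1})\ge\tfrac9{50}\zeta^2-O(\zeta^4)\ge\tfrac18\zeta^2\ge c\rho^2/n.\tag{27}$$

By Lemma 4.5, each further iteration multiplies $\frac18-f$ by at least $1+c\Delta_{min}$, until $f\le1/16$. After that, each iteration multiplies $f$ by at most $1-c\Delta_{min}$. Adding the three counts proves the theorem. $\square$

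Lemma 4.5 also shows that the exponent in Theorem 4.1 has the right order.

**Corollary 4.2** *In the setting of Theorem 4.2, replace the truncated scaling by the Coleman–Li scaling. For every even $n\ge4$, the probability of converging to a solution lies between $4^{-n}$ and $5e^{-c_0n}$.*

*Proof.* The upper bound is Theorem 4.1. With probability $4^{-n}$, all components of $x_0$ lie in $[\rho/2,\rho]$. Then $\zeta_0\ge\rho/2$ and $\|y_0\|\le\rho/4$, so $f(x_0)<1/8$ as in (27). Lemma 4.5 gives $f(x_k)\to0$. The steps then tend to zero, because $\|F'p\|\le2\|F\|$ and both solutions are regular. Hence the iterates converge to one of them. $\square$

## 5 Final remarks

The stationarity guarantee of [1] cannot be strengthened, for the Coleman–Li scaling, to a guarantee of leaving a well-conditioned interior saddle point in subexponential time by means of small uniform perturbations. On $\mathcal P(n,1/4)$ the success probability of a run is exponentially small, like that of sampling a point below the saddle value directly. A minor change of scaling makes it a constant.

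Truncation is not a general remedy, since Corollary 4.1 applies to it on a smaller box. What separates the two scalings on $\mathcal P(n,1/4)$ is that only one of them jumps, near the saddle point, when a component of the gradient changes sign.

The results are asymptotic in $n$. The constants $c_0$ and $\rho_*$ produced by the proofs are very small, and we have not optimized them. The starting points are drawn near the saddle point, and nothing is claimed about uniform starts in all of $\Omega$.

Two questions remain. The lower bound uses the jump of the scaling, so it does not cover continuous scalings such as that of Kanzow and Klug [8]. It also uses $\gamma<0$ at every step, so it does not cover a dogleg restricted to $\gamma\ge0$. We do not know whether either modification, combined with perturbations, always gives a polynomial escape time from well-conditioned interior saddle points.
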